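# Which Blur Is Better When Classifying Noisy Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-class problems in which an image is convolved with a spread function of total weight one and then contaminated by invertibly filtered i.i.d. noise of finite variance. We determine, up to closure, all combinations of Bayes error rates that finitely many such instruments can have. We assume that the blurs are invertible, or that they are injective and the noise has finite Fisher information. For Gaussian noise, the only constraints come from the classical ordering of transfer functions. For every other noise distribution, the error rates can be prescribed freely, unless two instruments agree after whitening up to a translation. In particular, some populations are separated almost perfectly by a blurred instrument, while unblurred data are almost useless. We also treat white Gaussian populations with slightly different constant means, observed in white non-Gaussian noise. There, every nontrivial nonnegative blur strictly lowers the asymptotic error rate. When the Fisher information is finite, the greatest possible gain is given by the deficit in Stam's inequality.

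**Keywords:** Bayes error; Comparison of experiments; Fisher information; Point spread function; Spatial data

## 1. INTRODUCTION

We consider spatial data of the form $Y=TX+R\xi$, where the image $X$ comes from one of two populations, $T$ is a convolution that blurs it, and $R\xi$ is filtered white noise. Carroll, Delaigle, and Hall (2012) studied the centroid classifier in this model. They showed that its asymptotic error is minimized by first applying $R^{-1}$ to the data, and found that applying $T^{-1}$ is generally unhelpful.

Their comparison concerns ways of processing the output of one instrument. Suppose instead that the blur could be removed from the instrument itself, leaving the noise unchanged. Would classification become easier? More generally, what does the error rate of one instrument tell us about that of another?

Such questions belong to the comparison of experiments (Blackwell 1953). Hansen and Torgersen (1974) showed that Gaussian linear experiments with known variance are ordered by their information matrices, so that a sharper instrument is never worse. For other noise distributions, Boll (1955) related the ordering of location experiments to convolution factors, and Lehmann (1988) discussed its failure under changes of scale. Aishwarya et al. (2022) and Aishwarya and Li (2024) proved that contracting a signal cannot increase the entropy of the output, under Gaussian noise and in certain log-concave settings.

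In imaging, it is well known that the merits of an instrument depend on the task (Hanson 1983; Barrett and Myers 2004). It is also known that nonlinear processing helps in non-Gaussian noise (Miller and Thomas 1972; Basu 2026), and that suitably smearing a signal protects it against impulsive noise (Beenker, Claasen, and van Gerwen 1985). We know of no earlier work that determines the ordering of blurs for general noise distributions, or the error rates they can jointly attain.

We shall show that, under the assumptions in Section 3.1, the classical ordering holds only for Gaussian noise. For any other distribution, however close to Gaussian, the error rates of distinct instruments satisfy no constraint at all. The result is similar in spirit to the theorem of Cover and Van Campenhout (1977) on the possible orderings of feature subsets.

The main step is to show that a non-Gaussian instrument always has some small advantage over any distinct one. That argument is related to Zamir's (1998) data-processing proof of Stam's (1959) inequality. Small advantages of the right kind are known to be amplifiable, by the theory of "less noisy" channels (Csiszár and Körner 1978; Makur and Polyanskiy 2018). We amplify them using the construction of Sahai and Vadhan (2003), as analyzed by Berman et al. (2019), together with standard secret sharing.

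Section 2 describes the model and the mechanism by which blur helps. The results are stated in Section 3 and illustrated in Section 4. Proofs are in the Appendix.

## 2. METHODS

### 2.1 Model and Classification Problem

Let $\xi(r)$, $r\in\mathbb Z^d$, be i.i.d. with mean zero and variance $0<\sigma^2<\infty$. The label $U$ equals $1$ or $-1$ with equal probability, and the two populations are the conditional distributions of $X$ given $U$. The pair $(U,X)$ is independent of $\xi$. An *instrument* records

$$Y=TX+R\xi, \tag{2.1}$$

where $T$ and $R$ are convolutions with real, absolutely summable spread functions $\omega_T$ and $\omega_R$. Each spread function sums to 1, and the Fourier transform of $\omega_R$ has no zeros.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\ell^2=\ell^2(\mathbb Z^d)$. We allow all populations such that, for some constant $K$,

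$$E\langle X,u\rangle^2\le K\|u\|^2\quad\text{for all finitely supported }u. \tag{2.2}$$

Bounded operators on $\ell^2$ can then be applied to $X$, $\xi$ and $Y$, by taking mean-square limits. Observing $Y$ is therefore equivalent to observing

$$R^{-1}Y=AX+\xi,\qquad A=R^{-1}T.$$

By Wiener's lemma, $A$ is convolution with an absolutely summable function $a$ that sums to 1. We call $a$ the *whitened spread function*. The *error rate* of the instrument is the smallest probability of misclassification among all classifiers, the populations being known.

### 2.2 How Blurring Can Help

Throughout, $N$ denotes a standard normal variable and $G$ a field of independent standard normal variables, both independent of everything else. Take $R=I$ and $\omega_T\ge0$, and consider

$$X(r)=\theta U+\tau^{1/2}G(r). \tag{2.3}$$

Blurring preserves the difference between the class means and removes part of the within-class variation. If $\eta$ is an independent Gaussian field with covariance $\tau(I-TT^*)$, then $(U,TX+\xi+\eta)$ has the same distribution as $(U,X+\xi)$. For these populations, the sharp data are thus a degraded version of the blurred data.

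The spectral density of $\eta$ vanishes at the origin, so $\eta$ has a negligible effect on the average over a large grid. With Gaussian noise, that average is the optimal statistic for sharp data. With other noise, the optimal statistic is nonlinear, and $\eta$ adds to its variance.

To be specific, let $f_\tau$ be the density of $\xi(0)+\tau^{1/2}N$, and define

$$\psi_\tau=-f_\tau'/f_\tau,\qquad J_\tau=\int\psi_\tau^2f_\tau,\qquad g_s(y)=E\psi_\tau(y+s^{1/2}N).$$

For sharp data on a grid $\mathcal D$, the locally optimal statistic is $\sum_{r\in\mathcal D}\psi_\tau\{Y(r)\}$. With blurred data we can average this statistic over $\eta$. This gives the classifier

$$\widehat U=\operatorname{sign}\sum_{r\in\mathcal D}g_s\{Y(r)\},\qquad s=\tau(1-\|\omega_T\|^2). \tag{2.4}$$

## 3. THEORY

### 3.1 Main Assumptions

Consider $m$ instruments sharing the same distribution of $\xi$. Let $A_k$, $a_k$ and $\varphi_k$ denote the whitened transform of instrument $k$, its spread function, and the Fourier transform of the latter. If $\xi(0)$ has an absolutely continuous density $f$, put $J=\int f'^2/f$, and otherwise put $J=\infty$. We assume one of the following conditions.

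**(C1)** None of $\varphi_1,\ldots,\varphi_m$ has a zero.

**(C2)** Each $\varphi_k$ is nonzero almost everywhere, and $J<\infty$.

Condition (C1) permits discrete noise, and (C2) permits every finitely supported blur.

When $\xi$ is Gaussian, write $k\succeq l$ if $|\varphi_k|\ge|\varphi_l|$ everywhere. When $\xi$ is not Gaussian, write $k\succeq l$ if $a_k$ is a translate of $a_l$.

### 3.2 Attainable Error Rates

Let $e_k$ be the error rate of instrument $k$. Let $\mathcal E$ be the closure of the set of vectors $(e_1,\ldots,e_m)$ obtained as the populations vary subject to (2.2).

**Theorem 1.** *Assume the model of Section 2.1, and (C1) or (C2). Then*

$$\mathcal E=\{z\in[0,\tfrac12]^m:\ z_k\le z_l\text{ whenever }k\succeq l\}.$$

*In particular, if $\xi$ is not Gaussian and no two of $a_1,\ldots,a_m$ are translates, then $\mathcal E=[0,\frac12]^m$.*

To see the implications, take $R=I$, and compare the identity with any nonnegative blur that is not a translation and satisfies (C1) or (C2). If the noise is Gaussian, the blur never helps. Otherwise, for every $\epsilon>0$, there are populations for which the blurred instrument has error rate below $\epsilon$ and the sharp one has error rate above $\frac12-\epsilon$. The harmlessness of removing a single such blur therefore characterizes the normal distribution.

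**Remark 1:** By martingale convergence, the error rates of the populations we construct are approached when $Y$ is observed only on a large finite grid. Those populations are artificial, and we make no claim that they can be learned from small training samples.

### 3.3 Asymptotic Error Rates for Gaussian Populations

The effect also occurs for the simple populations (2.3). Fix $\tau,\Delta>0$, let $\mathcal D_n=\{-n,\ldots,n\}^d$, and take $\theta=\Delta|\mathcal D_n|^{-1/2}$. Let $e_n(T)$ be the error rate when $TX+\xi$ is observed on $\mathcal D_n$, and let $\Phi$ be the standard normal distribution function. Conditions (2.2), (C1) and (C2) are not needed here.

**Theorem 2.** *Assume that $\xi$ is not Gaussian, and consider nonnegative spread functions $\omega_T$ that sum to 1.*

*(i) Without blur, $e_n(I)\to\Phi(-\Delta J_\tau^{1/2})$.*

*(ii) If $\omega_T$ is not a point mass, the probability that (2.4) misclassifies converges to a limit strictly less than $\Phi(-\Delta J_\tau^{1/2})$.*

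*(iii) Put $e^*=\Phi\{-\Delta(\tau+1/J)^{-1/2}\}$. Then $\limsup_n e_n(T)\le e^*+o(1)$ as $\|\omega_T\|\to0$. If $J<\infty$, then also $\liminf_n e_n(T)\ge e^*$ for every $T$.*

When $J<\infty$, we can compare three limiting error rates, each of the form $\Phi(-\Delta v^{-1/2})$.

| Instrument and classifier | Effective variance $v$ |
|---|---|
| Any blur, centroid classifier with the true means | $\tau+\sigma^2$ |
| No blur, best classifier | $1/J_\tau$ |
| Infimum over blurs and classifiers | $\tau+1/J$ |

Stam's inequality states that $1/J_\tau\ge\tau+1/J$. Its deficit is exactly the effective variance that blurring can remove.

## 4. EXAMPLES

### 4.1 Increasing Amounts of Blur

Carroll, Delaigle, and Hall (2012) used the $\ell$-fold convolutions of $p_0(r)\propto\rho^{|r_1|+\cdots+|r_d|}$. For $0<\rho<1$, the Fourier transform of $p_0$ takes values in $(0,1]$, so (C1) holds. Fix $\rho$ and $R$, and consider the error rate as a function of $\ell=0,\ldots,m-1$. With Gaussian noise, the sequences in $\mathcal E$ are precisely the nondecreasing ones. With any other noise, every sequence in $[0,\frac12]$ belongs to $\mathcal E$. For instance, classification can be almost perfect for odd $\ell$ and almost impossible for even $\ell$.

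### 4.2 Mirror-Image Blurs

Take $d=1$ and $R=I$, with spread functions $(\frac23,\frac13)$ and $(\frac13,\frac23)$ on $\{0,1\}$. Their transfer functions have equal moduli, so their error rates always agree under Gaussian noise. Under any other noise, $\mathcal E=[0,\frac12]^2$.

### 4.3 Uniform Noise

Let $\xi(0)$ be uniform on $[-\frac12,\frac12]$, so that $J=\infty$. Given $V=\xi(0)+\tau^{1/2}N$, the variable $N$ is a standard normal truncated to $\tau^{-1/2}[V-\frac12,V+\frac12]$. As $\tau\to0$, $E(N\mid V)$ tends to zero in probability and is bounded in $L^4$. Hence $\tau J_\tau=E\{E(N\mid V)^2\}\to0$; see Section A.1 for this identity.

We can therefore make $\Delta^2J_\tau$ arbitrarily small while $\Delta^2/\tau$ is arbitrarily large. By Theorem 2, a wide blur then reduces the error rate from nearly $\frac12$ to nearly 0, even for Gaussian populations.

## APPENDIX: PROOFS

### A.1 Preliminaries

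Let $V=\xi(0)+\tau^{1/2}N$. Differentiating $f_\tau$ gives $\tau^{1/2}\psi_\tau(V)=E(N\mid V)$. Two applications of Jensen's inequality (compare Jiang and Zhang 2009) give

$$e^{\tau\psi_\tau(y)^2/2}\le E(e^{N^2/2}\mid V=y)=\{(2\pi\tau)^{1/2}f_\tau(y)\}^{-1}\le e^{(y^2+\sigma^2)/(2\tau)}.$$

Thus $\psi_\tau$ grows at most linearly. So do $g_s$ and each of its derivatives, for $s>0$. Since $\sigma^2<\infty$, these bounds justify the interchanges of limits and expectations below. In particular, $h(x)=E\psi_\tau(V+x)=\int\psi_\tau(y)f_\tau(y-x)\,dy$ satisfies $h(0)=0$ and $h'(0)=J_\tau$.

We also have

$$\tau/(\tau+\sigma^2)\le\tau J_\tau<1. \tag{A.1}$$

The first inequality compares $E(N\mid V)$ with the linear regression of $N$ on $V$. The second holds because the law of $\xi(0)$ given $V$ is equivalent to its marginal law, so that $N$ is not a function of $V$.

For any data $Y$, define

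$$\kappa(Y)=E\{E(U\mid Y)^2\}=\sup_HE\{2UH(Y)-H(Y)^2\}. \tag{A.2}$$

The supremum is over square-integrable functions and is attained with $|H|\le1$. Hence $\kappa$ is Lipschitz in the law of $(U,Y)$ for the total variation distance, TV. If $p_\pm$ are the densities of $Y$ given $U=\pm1$, with respect to any dominating measure, then

$$\kappa(Y)=\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\int(p_+^{1/2}-p_-^{1/2})^2.$$

When $J<\infty$, the Cauchy–Schwarz inequality gives $\int\{f^{1/2}(y-x)-f^{1/2}(y)\}^2dy\le Jx^2/4$. Squared Hellinger distance is subadditive over independent coordinates, and Hellinger distance bounds TV. Therefore, for $x,x'\in\ell^2$,

$$\mathrm{TV}(x+\xi,x'+\xi)\le\tfrac12J^{1/2}\|x-x'\|,\qquad \kappa(Ux+\xi)\le J\|x\|^2. \tag{A.3}$$

### A.2 Reduction of Variance

**Lemma 1.** *Fix $\tau>0$. There is a function $\beta:[0,\tau]\to[0,\infty)$, depending only on $\tau$ and the noise distribution, with the following properties. Let $\zeta$ and $\eta$ be centered Gaussian fields with covariance matrices $\tau I-\Sigma$ and $\Sigma$, with $\zeta,\eta,\xi,U$ independent. Put $W=\zeta+\xi$.*

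*(a) For finitely supported $w$, the statistic $S(y)=\sum_rw(r)g_{\Sigma_{rr}}\{y(r)\}$ satisfies*

$$ES(W)^2\le\sum_rw(r)^2\{J_\tau-\beta(\Sigma_{rr})\}.$$

*(b) For $w\in\ell^2$,*

$$\liminf_{\theta\to0}\theta^{-2}\kappa(\theta Uw+W)\ge\sum_rw(r)^2\{J_\tau+\beta(\Sigma_{rr})\}.$$

*(c) If $\xi$ is not Gaussian, then $\inf_{s_0\le s\le\tau}\beta(s)>0$ for each $s_0\in(0,\tau]$.*

**Proof.** (a) The field $W+\eta$ is i.i.d. with density $f_\tau$. Hence

$$\Psi=\sum_rw(r)\psi_\tau\{W(r)+\eta(r)\}$$

satisfies $E\Psi^2=J_\tau\|w\|^2$ and $E(\Psi\mid W)=S(W)$.

To handle noise without a density, write $\zeta=\zeta_1+\zeta_2$ and $\eta=\eta_1+\eta_2$. Here the four Gaussian summands are independent, and each has half the covariance of the corresponding sum. Then $\tilde\xi=\xi+\zeta_2+\eta_2$ is i.i.d. with the positive density $f_{\tau/2}$. Put $\tilde W=W+\eta_2=\zeta_1+\tilde\xi$. Since $E(\Psi\mid W,\eta_2)=E(\Psi\mid\tilde W)$, Jensen's inequality gives

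$$ES(W)^2\le J_\tau\|w\|^2-E\operatorname{var}(\Psi\mid\tilde W).$$

Let $b(r)=w(r)g'_{\Sigma_{rr}/2}\{\tilde W(r)\}$ if $\Sigma_{rr}>0$, and $b(r)=0$ otherwise. Conditionally on $\tilde W$, Gaussian integration by parts yields

$$\operatorname{cov}(\Psi,\langle b,\eta_1\rangle\mid\tilde W)=\tfrac12\langle b,\Sigma b\rangle=\operatorname{var}(\langle b,\eta_1\rangle\mid\tilde W).$$

By Cauchy–Schwarz, $\operatorname{var}(\Psi\mid\tilde W)\ge\frac12\langle b,\Sigma b\rangle$.

Conditionally on $\zeta_1$, the variables $b(r)$ are independent. With $\bar b=E(b\mid\zeta_1)$, it follows that

$$E(\langle b,\Sigma b\rangle\mid\zeta_1)=\langle\bar b,\Sigma\bar b\rangle+\sum_r\Sigma_{rr}\operatorname{var}\{b(r)\mid\zeta_1\}.$$

The first term on the right is nonnegative. This proves (a), with $\beta(0)=0$ and

$$\beta(s)=\frac s4E\{g'_{s/2}(Z_s+V_1)-g'_{s/2}(Z_s+V_2)\}^2.$$

Here $Z_s=\{(\tau-s)/2\}^{1/2}N$, and $V_1,V_2$ are independent with density $f_{\tau/2}$.

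(b) Let $F$ be a finite set, construct $S$ from $w1_F$, and put $Y=\theta Uw+W$. As $\theta\to0$, we have $ES(Y)^2\to ES(W)^2$ and

$$E\{US(Y)\}=\tfrac12\sum_{r\in F}w(r)[h\{\theta w(r)\}-h\{-\theta w(r)\}]=\theta J_\tau\|w1_F\|^2+o(\theta).$$

Take $H=\theta S$ in (A.2), apply (a), and then let $F$ increase to $\mathbb Z^d$.

(c) By Fatou's lemma, $\beta$ is lower semicontinuous on $(0,\tau]$, so it suffices to show that it is positive there. If $\beta(s)=0$, the continuous function $g'_{s/2}$ is constant, because $f_{\tau/2}>0$. Gaussian convolution is injective on functions of polynomial growth, so $\psi_\tau$ is affine. Then $f_\tau$ is a normal density, and dividing characteristic functions shows that $\xi(0)$ is normal. ∎

### A.3 Obtaining a Small Advantage

**Lemma 2.** *Assume (C1) or (C2). If $l\succeq k$ fails, there is a pair $(U,X)$ with $E\|X\|^2<\infty$ and*

$$\kappa(A_kX+\xi)>\kappa(A_lX+\xi).$$

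**Proof.** Let $M$ be the essential supremum of $|\varphi_k/\varphi_l|$. The ratio $\varphi_k/\varphi_l$ is continuous near the origin and equals 1 there, so $M\ge1$. If $\xi$ is Gaussian, the hypothesis implies $M>1$.

Suppose first that $M=\infty$, in which case (C2) must hold. Choose $x\in\ell^2$ with $\|A_kx\|=1$ and $J\|A_lx\|^2<1/(1+\sigma^2)$, and put $X=Ux$. Taking $H(Y)=\langle A_kx,Y\rangle/(1+\sigma^2)$ in (A.2) gives $\kappa(A_kX+\xi)\ge1/(1+\sigma^2)$. The result then follows from (A.3).

Now suppose that $M<\infty$. Let $C$ be the convolution with transfer function $\varphi_k/\varphi_l$, and let $c\in\ell^2$ be its spread function. Then $CA_l=A_k$, and $C$ has operator norm $M$. For $u$ supported on a finite set $B$, put

$$X'=\theta Uu+\tau^{1/2}G1_B.$$

We shall choose $u$, $B$, $\tau$ and $\theta$ so that

$$\kappa(CX'+\xi)>\kappa(X'+\xi). \tag{A.4}$$

The coordinates of $X'+\xi$ outside $B$ are irrelevant. Thus (A.3), applied to the density $f_\tau$, gives

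$$\kappa(X'+\xi)\le\theta^2J_\tau\|u\|^2. \tag{A.5}$$

Let $P_B$ denote multiplication by $1_B$. The Gaussian part of $CX'$ has covariance $\tau CP_BC^*\le\tau M^2I$. We can therefore apply Lemma 1, with $\tau M^2$ in place of $\tau$, to $w=Cu$ and $\Sigma=\tau(M^2I-CP_BC^*)$. This gives

$$\liminf_{\theta\to0}\theta^{-2}\kappa(CX'+\xi)\ge\sum_rw(r)^2\{J_{\tau M^2}+\beta(\Sigma_{rr})\}. \tag{A.6}$$

By (A.5), it suffices to make the right side of (A.6) exceed $J_\tau\|u\|^2$ and then take $\theta$ small. Since $\|c\|\le M$, there are three cases.

*Case 1: $M>1$.* By (A.1), the values of $\tau J_\tau$ along $\tau=M^{2j}$, $j\ge0$, are less than 1 and converge to 1. Hence $M^2J_{\tau M^2}>J_\tau$ for some $\tau$. Choose a finitely supported $u$ with $\|Cu\|/\|u\|$ sufficiently close to $M$.

*Case 2: $M=1$ and $\|c\|<1$.* Here $\xi$ is not Gaussian. Fix any $\tau$, and take $u=1_B$ with $B$ a cube. For every $r$ and $B$,

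$$\Sigma_{rr}=\tau\Big\{1-\sum_{r'\in B}c(r-r')^2\Big\}\ge\tau(1-\|c\|^2)>0.$$

By Lemma 1(c), the right side of (A.6) is at least $(J_\tau+\beta_0)\|C1_B\|^2$, where $\beta_0>0$ does not depend on $B$. The function $|\varphi_k/\varphi_l|^2$ is essentially bounded and is continuous at the origin. Fejér's theorem therefore gives $\|C1_B\|^2/|B|\to1$ as $B$ grows, so a large cube suffices.

*Case 3: $M=\|c\|=1$.* Again $\xi$ is not Gaussian. If $c$ had only one nonzero entry, that entry would equal 1, because $\varphi_k/\varphi_l$ equals 1 at the origin. Then $a_k$ would be a translate of $a_l$, contrary to the hypothesis. Hence $|c(r)|<1$ for all $r$. Take $B=\{0\}$ and $u=1_B$, so that $w=c$ and $\Sigma_{rr}=\tau\{1-c(r)^2\}>0$. The right side of (A.6) is then $J_\tau+\sum_rc(r)^2\beta(\Sigma_{rr})>J_\tau$.

This proves (A.4). Under (C1), take $X=A_l^{-1}X'$. Under (C2), $A_l$ has dense range. Choose $x_r\in\ell^2$ with $A_lx_r$ close to $1_{\{r\}}$, and put $X=\sum_{r\in B}X'(r)x_r$. Both $E\|A_lX-X'\|$ and $E\|A_kX-CX'\|$ can then be made arbitrarily small. By (A.2) and (A.3), the strict inequality in (A.4) persists. ∎

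### A.4 Amplifying the Advantage

A *panel* is a finite list of random images $X_i$, with $E\|X_i\|^2<\infty$, distributed jointly with a label. Instrument $k$ observes all the fields $A_kX_i+\xi_i$, where the $\xi_i$ are independent copies of $\xi$.

**Lemma 3.** *Under the conditions of Lemma 2, for each $\epsilon>0$ there is a panel with the following properties. Instrument $k$ has error rate at most $\epsilon$, and the two conditional laws of the data from instrument $l$ are within $\epsilon$ in total variation.*

**Proof.** Let $\kappa_k>\kappa_l$ be the two values in Lemma 2. Take $q$ independent copies $(U_i,X_i)$ of that pair, and give the panel $(X_1,\ldots,X_q)$ the label $U=\prod_iU_i$. The posterior mean of $U$ factorizes, so the values of $\kappa$ become $\kappa_k^q$ and $\kappa_l^q$.

Next take $\nu$ copies of this panel, conditionally independent given $U$. The affinity

$$\alpha=\int(p_+p_-)^{1/2}=E\big[\{1-E(U\mid Y)^2\}^{1/2}\big]$$

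satisfies $1-\kappa\le\alpha\le(1-\kappa)^{1/2}$, and is multiplicative over such copies. The error rate is at most $\alpha/2$, and $\mathrm{TV}^2\le1-\alpha^2$. Therefore

$$e_k\le\tfrac12\exp(-\nu\kappa_k^q/2),\qquad \mathrm{TV}_l^2\le2\nu\kappa_l^q.$$

Choose $\bar\kappa\in(\kappa_l,\kappa_k)$, put $\nu=\lceil\bar\kappa^{-q}\rceil$, and let $q\to\infty$. ∎

**Lemma 4.** *Assume (C1) or (C2). The vector of error rates of any panel belongs to $\mathcal E$.*

**Proof.** Put $r_i=(3in,0,\ldots,0)$ and $X^{(n)}=\sum_iX_i(\cdot-r_i)$. The cubes $r_i+\mathcal D_n$ are disjoint. Suppose that each $A_kX_i$ is replaced by $1_{\mathcal D_n}A_kX_i$, both in the panel and in $A_kX^{(n)}$. The two experiments then differ only by coordinates of independent pure noise, so their error rates agree. The expected $\ell^2$ norm of each replacement error tends to zero. Under (C2), the result follows from (A.3).

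Under (C1), use $X=X^{(n)}+\gamma G$ with $\gamma>0$, which satisfies (2.2). In distribution, $\gamma A_kG$ is the sum of white Gaussian noise of variance $\gamma^2\min|\varphi_k|^2>0$ and an independent Gaussian field. Revealing the latter cannot increase the error rate, and leaves i.i.d. noise with finite Fisher information. By the preceding paragraph, the lower limit of the error rate as $n\to\infty$ is at least the panel's error rate with this added white noise. That is in turn at least the panel's original error rate.

For the reverse inequality, approximate the best classifier for the panel by a randomized classifier that is a continuous function of finitely many coordinates. Apply it to the corresponding coordinates of $A_kX+\xi$. As $n\to\infty$ and $\gamma\to0$, these converge in distribution, jointly with $U$, to the coordinates of the panel's data. It remains to choose $\gamma$ small and then $n$ large, simultaneously for the $m$ instruments. ∎

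### A.5 Proof of Theorem 1

Translating $a_k$ does not change $e_k$. If $\xi$ is Gaussian and $|\varphi_k|\ge|\varphi_l|$, let $C$ have transfer function $\varphi_l/\varphi_k$. Apply $C$ to $A_kX+\xi$, and add an independent Gaussian field with covariance $\sigma^2(I-CC^*)$. Jointly with $U$, the result is distributed as $A_lX+\xi$. Thus $k\succeq l$ always implies $e_k\le e_l$.

Conversely, let $z$ satisfy the stated constraints, and fix $\epsilon>0$. Let $U'$ be a uniform sign and let $\Lambda$ be uniform on $[0,1]$, with $U,U',\Lambda$ independent. Put $U_k=U$ if $\Lambda>2z_k$, and $U_k=U'$ otherwise. Then $P(U_k\ne U)=z_k$.

Whenever $z_k<z_l$, the relation $l\succeq k$ fails. For each such pair, independently generate the panel of Lemma 3, and call its label $U_{kl}$. For each $k$, define

$$U_{k0}=U_k\prod_{l:\,z_l>z_k}U_{kl}.$$

Combine all these panels with the $m$ images $\lambda U_{k0}1_{\{0\}}$, and give the combined panel the label $U$. Since $a_k\ne0$, we can choose $\lambda$ so large that each instrument $k$ recovers $U_{k0}$ with error at most $\epsilon$.

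Instrument $k$ also recovers each $U_{kl}$ with error at most $\epsilon$. Multiplying its estimates recovers $U_k$ with error at most $m\epsilon$. Hence $e_k\le z_k+m\epsilon$.

For the lower bound, fix instrument $l$. For each $k$ with $z_k<z_l$, replace its data from panel $(k,l)$ by independent data drawn as though $U_{kl}=1$. This changes the joint law of $U$ and the data by at most $m\epsilon$ in total variation. Each such $U_{kl}$ now enters the data only through $U_{k0}$, which it turns into an independent uniform sign.

The modified data therefore depend on $(U,U',\Lambda)$ only through those $U_k$ with $z_k\ge z_l$. On the event $\Lambda\le2z_l$, all of these equal $U'$, and any classifier errs with conditional probability $\frac12$. Hence $e_l\ge z_l-m\epsilon$.

Since $\epsilon$ is arbitrary, Lemma 4 gives $z\in\mathcal E$. ∎

### A.6 Proof of Theorem 2

We use two standard results.

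First, an i.i.d. location model with finite Fisher information $J$ is locally asymptotically normal. With $p$ observations and location $xp^{-1/2}$, it converges as $p\to\infty$ to the experiment of observing $x+J^{-1/2}N$ (van der Vaart 1998, Chapters 7 and 9). In particular, Bayes error rates converge for finitely supported priors on $x$. Applied to the density $f_\tau$, this proves (i).

Second, let $Z(r)$ be a centered, square-integrable stationary field that is a translation-equivariant function of i.i.d. variables indexed by $\mathbb Z^d$. Let $Z^*(r)$ be its value after the variable at the origin is replaced by an independent copy. If $\sum_r[E\{Z(r)-Z^*(r)\}^2]^{1/2}<\infty$, then $|\mathcal D_n|^{-1/2}\sum_{r\in\mathcal D_n}Z(r)$ converges in distribution to a centered normal law, whose variance is the limit of the variances (El Machkouri, Volný, and Wu 2013).

Put $\zeta=\tau^{1/2}TG$ and $W=\zeta+\xi$, so that $Y=\theta U+W$. Let $g$ be smooth, with $g,g',g''$ of at most linear growth, and suppose that $\mu_g=Eg'\{W(0)\}>0$. For $r\ne0$, replacing $\{G(0),\xi(0)\}$ changes $g\{W(r)\}$ by at most a constant multiple of $\omega_T(r)$ in $L^2$. The second result therefore applies to $g\{W(r)\}-Eg\{W(0)\}$. Let $v_g$ be the limiting variance.

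By Taylor expansion and the ergodic theorem,

$$|\mathcal D_n|^{-1/2}\sum_{r\in\mathcal D_n}[g\{Y(r)\}-g\{W(r)\}]=\Delta U\mu_g+o_p(1).$$

Thus the classifier given by the sign of $\sum_{r\in\mathcal D_n}[g\{Y(r)\}-Eg\{W(0)\}]$ has limiting error

$$\Phi(-\Delta\mu_gv_g^{-1/2}), \tag{A.7}$$

interpreted as 0 if $v_g=0$. For $g(y)=y$ we have $\mu_g=1$ and $v_g=\tau+\sigma^2$, which gives the first row of the table in Section 3.3.

For (ii), take $g=g_s$ with $s=\tau(1-\|\omega_T\|^2)>0$. Since $Eg_s\{W(0)+x\}=h(x)$, the centering constant is zero and $\mu_g=J_\tau$. Lemma 1, with $w=1_{\mathcal D_n}$ and $\Sigma=\tau(I-TT^*)$, gives $v_g\le J_\tau-\beta(s)<J_\tau$. Now (ii) follows from (A.7).

For the upper bound in (iii), take $g$ smooth and compactly supported, with $Eg'\{\xi(0)\}>0$, and put $\bar g(x)=Eg\{x+\xi(0)\}$. Decompose the variance by conditioning on $G$, and apply the Gaussian Poincaré inequality to $\sum_{r\in\mathcal D_n}\bar g\{\zeta(r)\}$. Since $T$ has operator norm 1, we obtain

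$$v_g\le E\operatorname{var}[g\{W(0)\}\mid G]+\tau E[\bar g'\{\zeta(0)\}^2].$$

As $\|\omega_T\|\to0$, $\zeta(0)\to0$ in probability. Hence $\mu_g\to Eg'\{\xi(0)\}$ and

$$\limsup\frac{v_g}{\mu_g^2}\le\tau+\frac{E[g\{\xi(0)\}^2]}{[Eg'\{\xi(0)\}]^2}.$$

The infimum of the last ratio over $g$ is $1/J$, including when $J=\infty$ (Huber 1981, Section 4.4). Together with (A.7), this proves the upper bound.

For the lower bound, let $J<\infty$. Write $G=N_0|\mathcal D_n|^{-1/2}1_{\mathcal D_n}+G^\perp$, where $N_0=|\mathcal D_n|^{-1/2}\sum_{r\in\mathcal D_n}G(r)$ is standard normal and independent of $G^\perp$. Revealing $G^\perp$ cannot increase the error rate, and reduces the data to

$$|\mathcal D_n|^{-1/2}\{\Delta U+\tau^{1/2}N_0\,(T1_{\mathcal D_n})(r)\}+\xi(r),\qquad r\in\mathcal D_n.$$

Summability of $\omega_T$ gives $\|T1_{\mathcal D_n}-1_{\mathcal D_n}\|=o(|\mathcal D_n|^{1/2})$. By (A.3), replacing $T1_{\mathcal D_n}$ by 1 changes the error rate by $o(1)$.

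What remains is an i.i.d. location model with local parameter $\Delta U+\tau^{1/2}N_0$. By (A.3) again, $N_0$ can be approximated by a finitely valued variable, with an effect that is small uniformly in $n$. The error rate of this model therefore converges to that for observing $\Delta U+\tau^{1/2}N_0+J^{-1/2}N$, which is $e^*$. ∎
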